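\documentclass[11pt]{article}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{fullpage}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\RR}{\mathbb{R}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\nxt}{\mathit{next}}
\newcommand{\lev}{\mathit{lev}}
\newcommand{\dom}{\mathrm{dom}}

\title{Averaging Mean-Payoff Games by increasing transformations\\ is almost as expensive as multiplying them}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\setlength{\parskip}{8pt}
\noindent
The average of the values of $k$ Mean-Payoff Games (MPGs), each on $n$ vertices, is the value of a stochastic game on $kn+1$ vertices. It is also the value of a deterministic game, their \emph{product}, on $kn^k$ vertices. Dorfman and Zwick used the product of two games in their work on strategy recovery, and left open whether a union of the games could be used instead.

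\noindent
We consider transformations that build a graph independently of the real input costs, and assign to each of its edges a function of these costs. We show that the product is nearly optimal among \emph{increasing} transformations, in which each new cost is continuous, and strictly increasing in every input cost on which it depends. In the worst case such a transformation needs $(n/O(k^7\log n))^k$ vertices, even if it only has to preserve the sign of the average. This gives $\Omega(n^2/\log^2 n)$ for two games, and an exponential cost for removing randomness from a stochastic game. The proof extends the lifting method of monotone circuit complexity to games with cycles, using a market equilibrium argument.

\noindent
If costs may be negated, then $\mathrm{poly}(n,k)$ vertices suffice. This follows from a universality theorem: every continuous piecewise linear function whose pieces are integer linear forms of polynomial bit length, and can be found in polynomial time, is \emph{exactly} the value of a polynomial size MPG with linear costs. It follows that fair coins that lie on no cycle can be removed from any stochastic MPG at polynomial cost. For coins that lie on cycles, preserving the value may require exponential size even with arbitrary affine costs.
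\end{abstract}

\section{Introduction}\label{S-intro}

To add the lengths of two shortest paths, it is enough to connect the two graphs in series. To average the values of two stochastic games, it is enough to toss a coin and play one of them. In both cases the new graph is essentially the union of the old ones, and it can be built without looking at the costs.

No such construction is known for deterministic \emph{Mean-Payoff Games (MPGs)} \cite{EM79}. This difficulty arose in the study of the \emph{strategy recovery} problem of Andersson and Miltersen \cite{AM09}. Mamino \cite{Mamino17} proved that recovering optimal strategies from values is as hard as solving a stochastic MPG, by joining games with random moves. Dorfman and Zwick \cite{DZ26} proved the deterministic analogue by replacing the random moves with a \emph{product}, in which two games are played alternately. They remark that they do not know how to average two MPGs using a union. For $k$ games on $n$ vertices the product has $kn^k$ vertices.

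Behind this remark lies a basic question: what can be expressed with random moves that cannot be expressed, equally compactly, without them? MPGs are now known to be solvable in polynomial time, by an algorithm of OpenAI (see Comin \cite{Comin26}), but this does not answer the question.

More formally, a \emph{transformation} of some given game graphs is a deterministic game graph $\Gamma$, with a start vertex, in which the cost of every edge is a function of the vector $c$ of input costs. The graph $\Gamma$ itself does not depend on $c$. The transformation is \emph{increasing} if each of these functions is continuous, and is strictly increasing in every input cost on which it depends. This allows copying and scaling costs, as in the product, and arbitrary real constants, as on the jump and escape edges of~\cite{DZ26}. It also allows all nonnegative linear combinations and many nonlinear functions. It does not allow negating a cost.

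Our main result is the following:

\begin{theorem}\label{T-main}
There is a constant $C$ such that for all $n,k\ge2$ there is a game graph $G$ with at most $n$ vertices that has the following property. Let $\Gamma$ be an increasing transformation of $k$ disjoint copies $G_1,\ldots,G_k$ of $G$ such that, for all real input costs in $[-1,1]$,
\begin{equation}\label{E-sign}
val_\Gamma(c)\ge 0 \quad\Longleftrightarrow\quad val_{G_1}(c)+\cdots+val_{G_k}(c)\ge0\;.
\end{equation}
Then $\Gamma$ has at least
\[ \left(\frac{n}{C\,k^7\log n}\right)^{k} \]
vertices. This holds even if \eqref{E-sign} is required only when, in each $G_i$, all vertices have the same value.
\end{theorem}

Here $val$ denotes the value of the start vertex. For every fixed $k$, the product is thus optimal among increasing transformations up to a polylogarithmic factor. In particular, no such transformation averages two games using a union. Taking $k$ to be a power of two close to $n^{1/8}$, we get a stochastic game with $N$ vertices, which tosses all its coins before the players move, for which every increasing transformation that preserves the sign of the value has $2^{\Omega(N^{1/9})}$ vertices.

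One might expect the restriction to increasing costs to be an artifact of the proof. It is not. With negative coefficients, deterministic MPGs can express a very large class of functions exactly.

\begin{theorem}\label{T-univ}
There is a polynomial $p$ with the following property. Let $F:\RR^d\to\RR$ be continuous, let $B\ge1$ be an integer, and suppose that for every $c$ there is an integer vector $\ell$ with $\|\ell\|_1\le2^B$ and $F(c)=\ip{\ell}{c}$. Suppose that a Boolean circuit of size $T\ge1$ finds such an $\ell$ for every integer point $c$ whose entries have at most $p(d,B)$ bits. Then there is an MPG $\Gamma$ of size $T\cdot\mathrm{poly}(d,B)$, in which every cost is an integer multiple of a single coordinate of $c$, such that $val_\Gamma(c)=F(c)$ for every $c\in\RR^d$.
\end{theorem}

\begin{corollary}\label{C-avg}
If every new cost may be a rational multiple, possibly negative, of an input cost, then:
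\begin{enumerate}
\item Any $k$ game graphs with at most $n$ vertices have a transformation of size $\mathrm{poly}(n,k)$ whose value is the average of their values.
\item Any stochastic game graph whose random vertices are fair coins that lie on no cycle has a value-preserving transformation of polynomial size.
\end{enumerate}
\end{corollary}

Negating costs can therefore save an exponential factor. A short arithmetic argument shows that the condition on cycles cannot be dropped.

\begin{theorem}\label{T-cycles}
There is a one-player stochastic game graph with $O(n^2)$ vertices, whose random vertices are fair coins, such that every value-preserving transformation of it with affine costs has $\Omega(2^n/n^2)$ edges.
\end{theorem}

All these results concern real costs of unlimited precision. The lower bounds do not apply to constructions that may depend on the bit length of the costs.

The closest earlier techniques come from monotone circuit complexity. As in the games of Karchmer and Wigderson \cite{KW90}, we confront a positive input with a negative one. Our inputs consist of pointers and tables, as in the lifting theorems of Raz and McKenzie \cite{RM99} and of Garg, G\"o\"os, Kamath and Sokolov \cite{GGKS20}. Our use of spread families follows Lovett, Meka, Mertz, Pitassi and Zhang \cite{LMMPZ22}; see also de Rezende and Vinyals \cite{dRV25}. These arguments follow the topological order of a circuit. A game has no such order, and the number of rounds needed to unroll it is not bounded in terms of its size. Our main new step replaces the topological order by a vector of equilibrium \emph{prices}. Obtaining prices from a fixed point theorem is classical \cite{AD54}. Balancing arguments of a similar flavor are used for upper bounds by Chen, Li and Yannakakis \cite{CLY24} and in the price search described in~\cite{Comin26}.

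Theorem~\ref{T-univ} relies on the decomposition of Frank and Tardos \cite{FT87}. Lu, Xiao and Fang \cite{LXF26} carry out this decomposition using only signs of linear forms. We need, in addition, that every tested form has a large margin. Our final step, taking a median of several runs, is the same as the one used by Jukna \cite{Jukna20} to derandomize dynamic programs.

\subsection*{Paper organization}

Section~\ref{S-prelim} contains the definitions and the known results that we use. Section~\ref{S-overview} outlines the proofs. Theorem~\ref{T-main} is proved in Section~\ref{S-lower}, Theorem~\ref{T-univ} and Corollary~\ref{C-avg} in Section~\ref{S-upper}, and Theorem~\ref{T-cycles} in Section~\ref{S-cycles}. Section~\ref{S-concl} lists some open problems.

\section{Mean-Payoff Games and their transformations}\label{S-prelim}

\begin{definition}[Game graphs and MPGs]
A \emph{game graph} is a finite directed graph with a start vertex, in which every vertex has an outgoing edge and belongs to player~$0$ or to player~$1$. Loops are allowed, but parallel edges are not. An \emph{MPG} is a game graph with real edge costs. A token is moved forever, each time by the owner of the current vertex. Player~$1$ maximizes, and player~$0$ minimizes, the $\limsup$ of the average cost of the traversed edges.
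\end{definition}

\begin{theorem}[\cite{EM79}]\label{T-pos}
Every vertex of an MPG has a value, and both players have positional strategies that are optimal from every vertex.
\end{theorem}

In particular, every value is the mean cost of a simple cycle, and values are continuous functions of the costs. The value of a vertex of player~$1$ is the maximum of the values of its successors, and the value of a vertex of player~$0$ is their minimum. A \emph{stochastic} game graph may also have random vertices, and the players then optimize the expected outcome. Theorem~\ref{T-pos} remains true \cite{LL69}. A \emph{fair coin} is a random vertex with two equally likely successors.

\begin{definition}[Transformations]
A \emph{transformation} of a collection of game graphs, possibly stochastic, is a deterministic game graph $\Gamma$ together with a real function $w_e(c)$ of the input costs for every edge $e$ of $\Gamma$. We let $val_\Gamma(c)$ be the value of the start vertex under the costs $w_e(c)$. The transformation is \emph{increasing} if every $w_e$ is continuous and, for every coordinate of $c$, is either independent of this coordinate or strictly increasing in it everywhere.
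\end{definition}

The \emph{product} of $k$ games has the vertices $(v_1,\ldots,v_k,i)$. At such a vertex the owner of $v_i$ makes a move in the $i$th game, at the original cost, and $i$ is advanced cyclically. Each player can guarantee the average of the $k$ values by playing optimally in every coordinate. (See \cite{DZ26} for $k=2$.) The product is an increasing transformation.

Apart from Brouwer's theorem and other textbook facts, we use the following three results. We write $[m]=\{1,\ldots,m\}$, and $\|\cdot\|$ denotes the maximum norm.

\begin{theorem}[Janson \cite{Janson90}]\label{T-janson}
Let $(T_a)_{a\in A}$ be a finite indexed family of nonempty finite sets, and choose each element independently with probability $q$. Let $\mu=\sum_a q^{|T_a|}$, and let $\bar\Delta=\sum q^{|T_a\cup T_{a'}|}$, where the sum is over the ordered pairs $(a,a')$ with $T_a\cap T_{a'}\neq\emptyset$, including $a=a'$. The probability that no $T_a$ is chosen entirely is at most $\exp(-\mu^2/(2\bar\Delta))$.
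\end{theorem}

\begin{theorem}[Lenstra, Lenstra and Lov\'asz \cite{LLL82}]\label{T-lll}
Given $\alpha\in\mathbb{Q}^d$ and a rational $0<\varepsilon<1$, one can find in polynomial time an integer $1\le q\le2^{d^2}\varepsilon^{-d}$ and an integer vector $v$ such that $\|q\alpha-v\|\le\varepsilon$.
\end{theorem}

\begin{theorem}[OpenAI; see {\cite[Theorem~1]{Comin26}}]\label{T-poly}
The values and a pair of optimal positional strategies of an MPG with integer costs can be computed in polynomial time.
\end{theorem}

Theorem~\ref{T-poly} is used only in the proof of Corollary~\ref{C-avg}.

\section{Overview}\label{S-overview}

The intuition behind Theorem~\ref{T-main} is simple. Adding a constant to all costs of $G_1$ and subtracting it from all costs of $G_2$ does not change the sum of the values. Hence $\Gamma$ has to make progress in all the games. If $\Gamma$ is small, it cannot remember the positions of all $k$ tokens. An adversary should then be able to profit by moving a forgotten token.

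As $\Gamma$ is arbitrary, it need not have any tokens. The proof has three steps.
\begin{enumerate}
\item We define a family of cost vectors on which player~$1$ wins $\Gamma$, and a family of cost vectors on which player~$0$ wins after an arbitrarily small decrease. Winning strategies give \emph{potentials} on the vertices of $\Gamma$.
\item We identify a remembered token with a pointer that is fixed throughout a large set of inputs. If $\Gamma$ is small, at most $k-1$ pointers are fixed. The remaining freedom lets us choose an input from each family so that the next move strictly increases a difference of potentials.
\item We attach a price to every pair consisting of a vertex and a set of fixed pointers. Inputs of the first family buy, and inputs of the second family sell. By Brouwer's theorem, at some prices the same pair is popular on both sides. At this pair the difference of potentials cannot increase, which contradicts the previous step.
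\end{enumerate}

The proof of Theorem~\ref{T-univ} has two steps. We first find the linear piece of $F$ at $c$ by testing signs of linear forms, so that every tested form is at least as large as the error of the current estimate of $F(c)$. We then let player~$1$ announce the bits of this piece, again and again, and let player~$0$ challenge any bit. A challenge erases everything that was paid before it, since the objective is a limiting average. The margins ensure that the truthful player does at least as well as $F(c)$ in every challenge.

\section{Averaging by increasing transformations}\label{S-lower}

In this section we prove Theorem~\ref{T-main}. Let $m=\lfloor n/(6k^2)\rfloor$ and $\kappa=200k^5\ln m$. We may assume that $m\ge2$ and $m\ge2\kappa$, as otherwise the claimed bound is at most $1$ for a suitable $C$. It is enough to prove that $\Gamma$ has at least $\frac12(m/\kappa)^k$ vertices.

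\subsection{The game graph and two families of costs}

The graph $G$ has $2k$ \emph{rows}, each of which consists of $m$ \emph{cells}. The cells $(v,p)$, where $v$ is a row and $p\in[m]$, belong to player~$0$. From $(v,p)$, player~$0$ chooses any row $v'$, possibly $v$ itself, and moves to a vertex $(v,p,v')$ of player~$1$. Player~$1$ then moves to any cell $(v',p')$ of this row. We call this last edge the \emph{arc} from $(v,p)$ to $(v',p')$. An arbitrary cell is the start vertex. The number of vertices is $2km+4k^2m\le n$.

All edges that are not arcs will have cost $0$. From now on, rows, cells and arcs range over all $k$ copies of $G$. There are $2k^2$ rows in total. An edge $e$ of $\Gamma$ \emph{involves} copy $i$ if $w_e$ depends on the cost of an arc of $G_i$. A cycle involves copy $i$ if one of its edges does.

Let $S$ be the number of vertices of $\Gamma$ and let $s_0$ be its start vertex. Assume, for a contradiction, that
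\begin{equation}\label{E-small}
2S<(m/\kappa)^k\;.
\end{equation}
Let $R=S+1$. By rescaling the input costs, we may assume that \eqref{E-sign} holds for costs in $[-7R,7R]$.

\begin{definition}[Selections and tables]
A \emph{selection} $a$ assigns to every row $v$ a pair $(p_v,X_v)\in[m]\times[R]$. A \emph{table} $b$ assigns to every cell $(v,p)$ a pair $(\nxt(v,p),Y(v,p))$, where $\nxt(v,p)$ is a row of the same copy and $Y(v,p)\in[2R]$.
\end{definition}

Let $t\in(-1,1)^k$ satisfy $\sum_i t_i=0$. For the arc $g$ from $(v,p)$ to $(v',p')$ in copy $i$, define
\begin{align*}
c^a(g)&=t_i+X_{v'}-X_v-3R\cdot\mathbf{1}[\,p\ne p_v\text{ or }p'\ne p_{v'}\,]\;,\\
c^b(g)&=t_i+Y(v',p')-Y(v,p)+3R\cdot\mathbf{1}[\,v'\ne\nxt(v,p)\,]\;.
\end{align*}
We write $c^b-\varepsilon$ for the result of subtracting $\varepsilon$ from the cost of every arc.

\begin{lemma}\label{L-values}
We have $val_\Gamma(c^a)\ge0$ for every selection $a$, and $val_\Gamma(c^b-\varepsilon)<0$ for every table $b$ and every $0<\varepsilon<1$.
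\end{lemma}

\begin{proof}
The terms $X$ and $Y$ cancel along every cycle of $G_i$, and every second edge is an arc. Under $c^a$, all cycles of $G_i$ have mean at most $t_i/2$, and player~$1$ attains this mean by always moving to a cell $(v,p_v)$. Under $c^b-\varepsilon$, all cycles have mean at least $(t_i-\varepsilon)/2$, and player~$0$ attains this mean by following $\nxt$. Thus all vertices of $G_i$ have value $t_i/2$ in the first case and $(t_i-\varepsilon)/2$ in the second. Now apply~\eqref{E-sign}.
\end{proof}

Given $a$ and $b$, define the successor and the \emph{level} of a row $v$ by
\[ \nxt(v)=\nxt(v,p_v)\quad,\quad \lev(v)=Y(v,p_v)-X_v\;. \]
The arc from $(v,p_v)$ to $(\nxt(v),p_{\nxt(v)})$ is the \emph{live} arc of $v$. The definitions give
\begin{equation}\label{E-diff}
c^b(g)-c^a(g)\;\begin{cases}=\lev(\nxt(v))-\lev(v)&\text{if $g$ is the live arc of $v$,}\\ >0&\text{if $g$ is not live.}\end{cases}
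\end{equation}
Indeed, in the second case the difference is at least $3R-(2R-1)-(R-1)$.

\subsection{Potentials and ranks}

For a cycle $Z$ of $\Gamma$, let $w_Z=\sum_{e\in Z}w_e$.

\begin{lemma}\label{L-generic}
The vector $t$ can be chosen so that $w_Z(c^b)\ne0$ for every table $b$ and every simple cycle $Z$ of $\Gamma$ that involves some of the copies but not all of them.
\end{lemma}

\begin{proof}
Suppose that $Z$ involves copy $j$ but not copy $i$. Increasing $t_j$ and decreasing $t_i$ by the same amount strictly increases $w_Z(c^b)$. Hence the admissible vectors $t$ with $w_Z(c^b)=0$ form a relatively closed set with empty interior. Finitely many such sets cannot cover all admissible vectors.
\end{proof}

Fix such a vector $t$. For every selection $a$, fix an optimal positional strategy of player~$1$ in $\Gamma$ under $c^a$. Let $H_a$ be the subgraph reachable from $s_0$ when player~$1$ uses it and player~$0$ moves freely. By Lemma~\ref{L-values}, $H_a$ has no negative cycle. Let $x_a(s)$ be the minimum cost of a path from $s_0$ to $s$ in $H_a$. Then
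\begin{equation}\label{E-x}
x_a(s')-x_a(s)\le w_e(c^a)\quad,\quad\text{for every edge $e=(s\to s')$ of $H_a$}\;.
\end{equation}

For every table $b$, fix a positional strategy of player~$0$ that is optimal under $c^b-\varepsilon$ for a sequence of positive numbers $\varepsilon$ that tends to $0$. One exists, as there are finitely many positional strategies. Let $H_b$ be the corresponding reachable subgraph. Every cycle $Z$ of $H_b$ has $w_Z(c^b-\varepsilon)<0$ along this sequence. Hence $w_Z(c^b)\le0$, and equality is possible only if $Z$ involves some copy. Let $y_b(s)$ be the maximum cost, under $c^b$, of a path from $s_0$ to $s$ in $H_b$. Then
\begin{equation}\label{E-y}
y_b(s')-y_b(s)\ge w_e(c^b)\quad,\quad\text{for every edge $e=(s\to s')$ of $H_b$}\;.
\end{equation}
An edge of $H_b$ is \emph{tight} if \eqref{E-y} holds with equality.

\begin{lemma}\label{L-rank}
For every table $b$ and copy $i$ there are \emph{ranks} $r_{b,i}(s)\in\{0,\ldots,S-1\}$ on the vertices of $H_b$ that strictly increase along every tight edge that does not involve copy $i$.
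\end{lemma}

\begin{proof}
A simple cycle of tight edges has cost $0$, so it involves some copy. By Lemma~\ref{L-generic} it involves all of them. Thus the tight edges that do not involve copy $i$ form an acyclic graph. Take a topological order.
\end{proof}

\subsection{The spreading technique}

A \emph{partial selection} $\rho$ assigns pairs $(p_v,X_v)$ to the rows in a set $\dom(\rho)$. We let $|\rho|=|\dom(\rho)|$. A \emph{pattern} is a partial selection with $|\rho|\le k-1$. Every pattern misses one of the copies entirely.

\begin{definition}[Spread sets]
A nonempty set $A$ of selections is \emph{$\rho$-spread} if all its members extend $\rho$, and every partial selection $\tau$ on rows outside $\dom(\rho)$ is extended by at most a fraction $(\kappa R)^{-|\tau|}$ of $A$.
\end{definition}

\begin{lemma}\label{L-spread}
A set that contains at least half of all selections is $\emptyset$-spread. A set that contains at least a fraction $1/(2S)$ of them has a $\rho$-spread subset, for some pattern $\rho$.
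\end{lemma}

\begin{proof}
The first claim holds as $2(mR)^{-j}\le(\kappa R)^{-j}$ for $j\ge1$. For the second, choose a maximal partial selection $\rho$ that is extended by at least a fraction $(\kappa R)^{-|\rho|}$ of the set. By maximality, the members that extend $\rho$ form a $\rho$-spread set. Also, $\frac1{2S}(\kappa R)^{-|\rho|}\le(mR)^{-|\rho|}$, i.e., $(m/\kappa)^{|\rho|}\le2S$. By \eqref{E-small}, $|\rho|<k$.
\end{proof}

The next lemma says that successors and levels outside the pattern can be prescribed.

\begin{lemma}\label{L-hit}
Let $\rho$ be a pattern, let $A$ be $\rho$-spread, and let $\Lambda\subseteq[R]$ have two elements. For every $a\in A$ and every row $v\notin\dom(\rho)$, prescribe a successor in the copy of $v$ and a level in $\Lambda$. The prescription may depend on $a$. For all but a fraction $m^{-3k^2}/2$ of the tables $b$, there is an $a\in A$ for which the pair $(a,b)$ has all the prescribed successors and levels.
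\end{lemma}

\begin{proof}
A table has $1/q=4kR$ possible entries in each cell. Let $h\le2k^2$ be the number of rows outside $\dom(\rho)$. The prescription for $a$ specifies the entries of the $h$ cells $(v,p_v)$ in these rows. Let $T_a$ be the resulting set of $h$ pairs (cell, entry). We need to bound the probability that a uniformly random table contains no $T_a$.

Suppose first that every pair (cell, entry) is chosen independently with probability $q$. A pair in $T_a$ determines $p_v$ and leaves at most two possibilities for $X_v$. Hence any $j$ given pairs are contained in $T_a$ for at most a fraction $(2/(\kappa R))^j$ of $A$. In Theorem~\ref{T-janson} we have $\mu=|A|q^h$. Summing over the possible intersections of a set $T_a$ with the others gives
\[ \frac{\bar\Delta}{\mu^2}\le\sum_{j=1}^h\binom hj\Big(\frac2{\kappa Rq}\Big)^j=\Big(1+\frac{8k}\kappa\Big)^h-1\le\frac{32k^3}\kappa\;. \]
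The failure probability is therefore at most $\exp(-\kappa/(64k^3))=m^{-25k^2/8}\le m^{-3k^2}/2$.

Now replace, one cell at a time, the independently chosen entries by a single uniform entry. Condition on all other cells. Every $T_a$ uses the present cell at most once. So either success is already certain, or there is a set of $j\ge0$ entries such that success occurs exactly when one of them is chosen. The probability of this changes from $1-(1-q)^j$ to $jq$, and so does not decrease.
\end{proof}

The following condition on the rows of a pattern is the one that we maintain.

\begin{definition}[Safe tables]
Let $\rho$ be a pattern and $b$ a table. They determine $\nxt(v)$ and $\lev(v)$ for $v\in\dom(\rho)$. We say that $b$ is \emph{$(\rho,i,r)$-safe} if, for every $v\in\dom(\rho)$:
\begin{enumerate}
\item $\lev(v)\le R$, and $\lev(v)\le r$ if $v$ is in copy $i$.
\item If $\nxt(v)\in\dom(\rho)$, then $\lev(v)\le\lev(\nxt(v))$, with strict inequality if $v$ is in copy $i$.
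\end{enumerate}
\end{definition}

Safety is preserved when $r$ is increased. Every table is $(\emptyset,i,r)$-safe.

\subsection{The pricing technique}

An \emph{item} is a pair $(s,\rho)$, where $s$ is a vertex of $\Gamma$ and $\rho$ is a pattern, with the restriction that $\rho=\emptyset$ if $s=s_0$. Let $L$ be the number of items. As $S<R\le m^k$ and $2k^2<m$, we have $L\le S(2k^2mR+1)^{k-1}\le m^{k^2+2k-2}$, and hence
\begin{equation}\label{E-count}
LkS^2\le m^{k^2+4k-1}\le m^{3k^2}\;.
\end{equation}
Choose $\eta>0$ so that $\eta S$ is smaller than each of the finitely many positive numbers of the form
\begin{equation}\label{E-delta}
\delta=\big(y_b(s')-y_b(s)\big)-\big(x_a(s')-x_a(s)\big)\;.
\end{equation}

Let $\varphi$ assign a real \emph{price} to every item. Selections and tables respond to prices as follows.
\begin{itemize}
\item A selection $a$ is charged $P_a(s)$ for a vertex $s$, where $P_a(s)$ is the largest price of an item $(s,\rho)$ such that $a$ extends $\rho$. It \emph{prefers} the vertices $s$ of $H_a$ that minimize $x_a(s)+P_a(s)$.
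\item An \emph{offer} of a table $b$ is a triple $(s,\rho,i)$ such that $(s,\rho)$ is an item, $s$ is in $H_b$, and $b$ is $(\rho,i,r_{b,i}(s))$-safe. The table \emph{prefers} the offers that maximize $y_b(s)+\eta\,r_{b,i}(s)+\varphi(s,\rho)$.
\end{itemize}
An item $(s,\rho)$ is \emph{demanded} if the set of selections that prefer $s$ has a $\rho$-spread subset. It is \emph{supplied} if at least a fraction $1/L$ of the tables prefer an offer of the form $(s,\rho,i)$.

\begin{lemma}\label{L-market}
There are prices at which some item is both demanded and supplied.
\end{lemma}

\begin{proof}
At any prices, some item is supplied, since every table has an offer, for example $(s_0,\emptyset,1)$. Also, either half of the selections prefer $s_0$, or at least a fraction $1/(2S)$ of them prefer one of the other vertices. By Lemma~\ref{L-spread}, some item is demanded.

Consider prices in the cube $[-M,M]^L$. For each item, the prices at which it is demanded form a closed set, and so do the prices at which it is supplied. This is because both sets are finite unions of sets defined by weak inequalities between continuous functions. Suppose that the two sets are disjoint, for every item. Then each item has a continuous function on the cube that equals $1$ on the first set and $-1$ on the second. Add these functions to the respective prices and truncate the results to $[-M,M]$. By Brouwer's theorem, this map has a fixed point $\varphi$. At $\varphi$, every demanded item has price $M$ and every supplied item has price $-M$.

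Take a demanded item $(s,\rho)$ and a selection $a$ that extends $\rho$ and prefers $s$. Take a supplied item $(s',\rho')$ and a table $b$ that prefers an offer $(s',\rho',i)$. Comparing both choices with the start vertex, we get
\[ x_a(s)+M-x_a(s_0)\;\le\;\varphi(s_0,\emptyset)\;\le\;y_b(s')+\eta S-M-y_b(s_0)\;. \]
The potentials take finitely many values and do not depend on $M$. For large $M$ this is a contradiction.
\end{proof}

\begin{lemma}\label{L-nomarket}
At no prices is an item both demanded and supplied.
\end{lemma}

\begin{proof}
Suppose that $(s,\rho)$ is both. Let $A$ be a $\rho$-spread set of selections that prefer $s$. By the pigeonhole principle, there are a copy $i$, a number $r$, and a set $B$ that contains at least a fraction $1/(LkS^2)$ of all tables, with the following properties. Every $b\in B$ prefers the offer $(s,\rho,i)$ and has $r_{b,i}(s)=r$. If $s$ belongs to player~$0$, then the strategies fixed for all $b\in B$ choose the same edge at~$s$.

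\emph{The prescription.} For each $a\in A$ make the following choices. None of them depends on a particular member of $B$.
\begin{itemize}
\item Let $e=(s\to s')$ be the edge chosen by the strategy of $a$ if $s$ belongs to player~$1$, and the common edge of $B$ otherwise. Then $e$ lies in $H_a$, and in $H_b$ for every $b\in B$.
\item Let $(s',\rho')$ be an item that attains $P_a(s')$. In particular, $a$ extends $\rho'$.
\item If $e$ involves copy $i$, let $g$ be an arc of copy $i$ on which $w_e$ depends.
\item In each copy choose a \emph{sink} row that is not in $\dom(\rho)\cup\dom(\rho')$, and is not the row that $g$ leaves. At most $2k-1$ of the $2k$ rows are excluded.
\end{itemize}
For every row outside $\dom(\rho)$, prescribe the sink of its copy as its successor. Prescribe the level $r+1$ if the row is in copy $i$ and is not the sink, and the level $R$ otherwise. Note that $r+1<R$. By Lemma~\ref{L-hit} and \eqref{E-count}, some $a\in A$ and $b\in B$ realize this prescription. Fix them.

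\emph{The levels.} We claim that $\lev(v)\le\lev(\nxt(v))$ for every row $v$, with strict inequality for all rows of copy $i$ other than its sink. For $v\notin\dom(\rho)$ this follows from the prescription. If $v$ and $\nxt(v)$ are both in $\dom(\rho)$, it is the second condition of $(\rho,i,r)$-safety. If only $v$ is in $\dom(\rho)$, it follows from the first condition and the prescription.

By \eqref{E-diff}, we get $c^b\ge c^a$ in every coordinate, and $c^b(g)>c^a(g)$ if $g$ is defined. Thus \eqref{E-x} and \eqref{E-y} show that the number $\delta$ in \eqref{E-delta} satisfies
\begin{equation}\label{E-gain}
\delta\;\ge\;w_e(c^b)-w_e(c^a)\;\ge\;0\;.
\end{equation}
Furthermore, $\delta=0$ is possible only if $e$ is tight in $H_b$ and does not involve copy $i$. The claim also shows that $b$ is $(\rho',i,r+1)$-safe, since $\rho'$ avoids the sinks.

\emph{A better offer.} We next find an offer $(s',\rho',i')$ of $b$ such that
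\begin{equation}\label{E-better}
\delta+\eta\,\big(r_{b,i'}(s')-r\big)>0\;.
\end{equation}
If $\delta=0$, then $r_{b,i}(s')\ge r+1$ by Lemma~\ref{L-rank}, and we take $i'=i$. If $\delta>0$, let $i'$ be a copy missed by $\rho'$. Then $b$ is $(\rho',i',0)$-safe, so $(s',\rho',i')$ is an offer, and \eqref{E-better} holds since $\delta>\eta S$.

As $a$ prefers $s$, and $\varphi(s,\rho)\le P_a(s)$, and $\varphi(s',\rho')=P_a(s')$, we have
\[ \varphi(s,\rho)-\varphi(s',\rho')\;\le\;x_a(s')-x_a(s)\;. \]
As $b$ prefers $(s,\rho,i)$, we have
\[ \varphi(s,\rho)-\varphi(s',\rho')\;\ge\;y_b(s')-y_b(s)+\eta\,\big(r_{b,i'}(s')-r\big)\;. \]
These two inequalities contradict \eqref{E-better}.
\end{proof}

Lemmas~\ref{L-market} and~\ref{L-nomarket} contradict each other. Hence \eqref{E-small} is false, and Theorem~\ref{T-main} follows.

\section{Averaging with negated costs}\label{S-upper}

Let $F$ be as in Theorem~\ref{T-univ}. A \emph{piece at $c$} is an integer vector $\ell$ with $\|\ell\|_1\le2^B$ and $\ip\ell c=F(c)$. Let $N=2^{B+1}$. An integer vector is \emph{short} if its $\ell_1$-norm is at most $N$. Two points are \emph{equivalent} if their inner products with every short vector have the same sign.

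\begin{lemma}\label{L-pieces}
For all $u,u'$ we have $|F(u)-F(u')|\le2^B\|u-u'\|$. If $u$ and $u'$ are equivalent, then every piece at $u$ is a piece at $u'$.
\end{lemma}

\begin{proof}
On the segment from $u$ to $u'$, the continuous function $F$ agrees at each point with one of finitely many linear forms of $\ell_1$-norm at most $2^B$. This gives the first claim. If $u$ and $u'$ are equivalent, any two of these forms agree either everywhere or nowhere on the segment. The sets on which $F$ agrees with the various forms are therefore closed, cover the segment, and are pairwise equal or disjoint. As the segment is connected, each nonempty one is the whole segment.
\end{proof}

\subsection{Finding a piece by tests with margins}

A point $c$ is \emph{generic} if its coordinates are linearly independent over $\mathbb{Q}$. We consider procedures that access $c$ only through \emph{tests}. A test is a pair $(a,\ell)$ of integer vectors, and its answer says whether $\ip ac>0$. The vector $\ell$ records the current estimate of $F$. The test is \emph{clear} if
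\begin{equation}\label{E-clear}
|\ip ac|\;\ge\;|F(c)-\ip\ell c|\;.
\end{equation}

\begin{lemma}\label{L-tests}
There is a randomized procedure that, for every generic $c$, outputs a piece at $c$. It runs in time $\mathrm{poly}(d,B)$, apart from $d$ calls to the given circuit on points with $\mathrm{poly}(d,B)$ bits. With probability at least $3/4$, all its tests are clear.
\end{lemma}

\begin{proof}
Let $Q=2^{d^2}(4N)^d$ and $\theta=1/(12NQ)$. The procedure has $d$ rounds. After round $j$ it has a decomposition
\[ c=\lambda_1v_1+\cdots+\lambda_jv_j+z_j \]
and a piece $\ell_j$ at $c-z_j$. The $v_h$ are known integer vectors. The $\lambda_h$ are positive, and are known as rational linear forms in $j$ \emph{pivot} coordinates of $c$. The remainder $z_j$ vanishes in the pivot coordinates. Its other coordinates are nonzero, as $c$ is generic. Initially $z_0=c$ and $\ell_0=0$. In the end $z_d=0$, and the procedure outputs $\ell_d$.

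Consider round $j$, and write $z=z_{j-1}$. By Lemma~\ref{L-pieces},
\begin{equation}\label{E-error}
|F(c)-\ip{\ell_{j-1}}c|\le N\|z\|\;.
\end{equation}

\emph{Noisy comparisons.} To estimate the sign of $\ip yz$ for a rational vector $y$, we ask for the sign of $\ip{y+\zeta}z$, where $\zeta$ is chosen uniformly from $\frac\theta{dM}\{0,\ldots,M-1\}^d$. Here $M$ is four times a bound on the total number of comparisons. The noise is at most $\theta\|z\|$. Condition on all coordinates of $\zeta$ except one in which $z$ attains its norm. The possible results then form an arithmetic progression with difference $\theta\|z\|/(dM)$. Hence, except with probability at most $1/M$,
\[ |\ip{y+\zeta}z|\ge\theta\|z\|/(2dM)\;. \]
Write $\ip{y+\zeta}z$ as a rational linear form in $c$, clear its denominators, and multiply it by the integer $2dMN/\theta$. Let $a$ be the resulting vector. The comparison is made by the test $(a,\ell_{j-1})$. By \eqref{E-error} and the union bound, all tests are clear with probability at least $3/4$.

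\emph{One round.} Scan the $2d$ numbers $\pm z(i)$, always keeping the one that appears larger. This yields a new pivot and a number $\pi$, equal to the pivot coordinate of $z$ or to its negation, with $\pi\ge(1-2d\theta)\|z\|\ge\|z\|/2$. Next use $\lceil\log_2(4/\theta)\rceil$ steps of bisection in $[-2,2]$ for each coordinate of $z/\pi$. The true coordinate always stays within $2\theta$ of the current interval. We thus get a rational vector $\alpha$ with $\|z/\pi-\alpha\|\le3\theta$. In the old and new pivot coordinates we use the exact values, which are $0$ and $\pm1$.

Theorem~\ref{T-lll} gives $1\le q\le Q$ and an integer vector $v_j$ with $\|q\alpha-v_j\|\le1/(4N)$. Let $\lambda_j=\pi/q$ and $z_j=z-\lambda_jv_j$. In the pivot coordinates $q\alpha$ is integral, so it equals $v_j$ there, and $z_j$ vanishes there. Also,
\[ \|z_j\|\le\lambda_j\Big(3\theta Q+\frac1{4N}\Big)=\frac{\lambda_j}{2N}\quad,\quad\|v_j\|\le3Q\;. \]
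In particular $\lambda_{j+1}\le\|z_j\|<\lambda_j$.

\emph{The next piece.} Let $y$ be short, and let $h\le j$ be the first index with $\ip y{v_h}\ne0$. The later terms of $\ip y{c-z_j}$ sum to $\ip y{z_h-z_j}$, whose absolute value is less than $\lambda_h$. So $\ip y{c-z_j}$ has the sign of $\ip y{v_h}$. The same holds for $\ip y{u_j}$, where $u_j=\sum_{h\le j}(8NQ)^{j-h}v_h$. If there is no such index, both inner products are $0$. Thus $u_j$ is equivalent to $c-z_j$. By Lemma~\ref{L-pieces}, we obtain $\ell_j$ by calling the circuit on $u_j$.

There are $O(d^2\log(1/\theta))$ comparisons in total. Each round adds $O(\log Q)$ bits to the coefficients of the linear forms, when they are kept over a common denominator. All numbers therefore have $\mathrm{poly}(d,B)$ bits.
\end{proof}

The bound on the bit length of the points $u_j$ defines the polynomial $p$ of Theorem~\ref{T-univ}.

\subsection{The challenge technique}

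\begin{lemma}\label{L-challenge}
For every choice $\omega$ of the random numbers in Lemma~\ref{L-tests}, there is an MPG $\Gamma_\omega$ of size $T\cdot\mathrm{poly}(d,B)$, in which every cost is an integer multiple of a coordinate of $c$, such that $val_{\Gamma_\omega}(c)=F(c)$ whenever $c$ is generic and all tests are clear.
\end{lemma}

\begin{proof}
Unroll the procedure into a circuit with constants, AND gates, NOT gates and \emph{test gates}. A test gate outputs the answer to a test $(a,\ell)$. We arrange that earlier gates compute the bits of $\ell+a$ and $\ell-a$, in two's complement. For every gate $g$ and every $\beta\in\{0,1\}$ we construct a vertex $[g=\beta]$ such that, for every $c$ as in the lemma,
\begin{equation}\label{E-claim}
\text{the value of $[g=\beta]$ is at least $F(c)$ if $g$ outputs $\beta$, and at most $F(c)$ otherwise.}
\end{equation}
We process the gates in order. New vertices cannot be reached from old ones, so they do not change old values. Unspecified costs are $0$.

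For the constants, create loops of costs $\pm2^Bc_i$, for all $i$. A true claim is a vertex of player~$1$ with edges to all these loops, and has value $2^B\|c\|\ge F(c)$. A false claim is a similar vertex of player~$0$. For a NOT gate, exchange the two vertices of its input. For $g=g_1\wedge g_2$, let $[g=1]$ be a vertex of player~$0$ with edges to $[g_1=1]$ and $[g_2=1]$, and let $[g=0]$ be a vertex of player~$1$ with edges to $[g_1=0]$ and $[g_2=0]$. In all these cases \eqref{E-claim} is immediate.

Suppose now that gates $g_1,\ldots,g_K$, which satisfy \eqref{E-claim}, compute the bits of an integer vector $y$. Then $\ip yc=\sum_jg_j\mu_j(c)$, where each $\mu_j(c)$ is a fixed signed power of two times a fixed coordinate of $c$. We define the \emph{ring} of $y$. It has vertices $u_1,\ldots,u_K$ of player~$1$, arranged cyclically. From $u_j$, player~$1$ announces a bit $\beta$ by moving to a vertex $u_{j,\beta}$ of player~$0$. Player~$0$ either accepts, and moves to $u_{j+1}$ at cost $2K\beta\mu_j(c)$, or challenges, and moves to $[g_j=\beta]$.

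If all announcements are true and are accepted, the outcome is $\ip yc$. By announcing the true bits, player~$1$ guarantees at least $\min\{F(c),\ip yc\}$. By challenging the first false announcement, player~$0$ guarantees at most $\max\{F(c),\ip yc\}$. So the value of $u_1$ lies between $F(c)$ and $\ip yc$.

For a test gate $g$, let $[g=1]$ be the first vertex of the ring of $\ell+a$, and let $[g=0]$ be the first vertex of the ring of $\ell-a$. If $\ip ac>0$, then \eqref{E-clear} gives $\ip{\ell+a}c\ge F(c)\ge\ip{\ell-a}c$. Otherwise it gives the reverse inequalities. This proves \eqref{E-claim}.

Finally, start the game in the ring of the output $\ell_d$. As $\ip{\ell_d}c=F(c)$, its value is exactly $F(c)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{T-univ}]
For a fixed $\omega$ and a generic $c$, the run of the procedure is determined by the signs of the tested forms. Whether a test $(a,\ell)$ is clear is determined by the signs at $c$ of $a+(\ell_d-\ell)$ and $a-(\ell_d-\ell)$. All these vectors have $\mathrm{poly}(d,B)$ bits. The hyperplanes defined by all integer vectors of this bit length divide $\RR^d$ into $2^{\mathrm{poly}(d,B)}$ open cells, and generic points in the same cell behave identically for every $\omega$.

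By the Chernoff bound and a union bound over the cells, there is a list of $\mathrm{poly}(d,B)$ choices of $\omega$, of odd length, such that for every generic $c$ all tests are clear for a majority of the list. The median of the values of the corresponding games $\Gamma_\omega$ is then $F(c)$. A sorting network computes the median by a polynomial number of minima and maxima. Implement them by vertices of players~$0$ and~$1$. The resulting game has value $F(c)$ at every generic point. Generic points are dense and both functions are continuous, so they agree everywhere.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{C-avg}]
For the first part, let $F=n!\sum_ival_{G_i}$. At an integer point, Theorem~\ref{T-poly} finds in each game a simple cycle whose mean is its value. These cycles give an integer piece of $\ell_1$-norm $k\cdot n!$. Apply Theorem~\ref{T-univ} and divide all costs by $k\cdot n!$.

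For the second part, let the graph have $n$ vertices, and process its strongly connected components in reverse topological order. A coin is a component by itself, and its value is the average of two known values. Any other component becomes a deterministic MPG when each exit leads to a loop whose cost is the known value at that exit. Each value in the component is then the mean of one of its simple cycles, or the value at an exit, and Theorem~\ref{T-poly} tells us which. We thus find in polynomial time a linear form that gives the value at the start vertex. Its coefficients are nonnegative, sum to $1$, and are multiples of $1/(2^nn!)$. Apply Theorem~\ref{T-univ} to $2^nn!$ times the value, and rescale.
\end{proof}

\section{Coins on cycles}\label{S-cycles}

The pieces in Theorem~\ref{T-univ} must have a common denominator of polynomial bit length. Coins on cycles can violate this requirement.

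\begin{proof}[Proof of Theorem~\ref{T-cycles}]
Take a cycle $u_0\to u_1\to\cdots\to u_n\to u_0$ of vertices of player~$1$. For $0\le j<n$, add a detour from $u_j$ to $u_{j+1}$ whose expected length is $2^j+1$. For $j\le1$ this is a path. For $j\ge2$ it is a path of three edges followed by a wait for $j-1$ consecutive heads, which takes $2^j-2$ tosses in expectation. The graph has $O(n^2)$ vertices.

Give the first edge of detour $j$ the cost $c_j$, the edge $u_n\to u_0$ the cost $c_*$, and all other edges the cost $0$. The value is
\[ \max_{b\in\{0,1\}^n}\ \frac{c_*+\sum_jb_jc_j}{q(b)}\quad,\quad\text{where } q(b)=n+1+\sum_jb_j2^j\;. \]
Each $b$ is the unique maximizer near the point $c_j=2b_j-1$, $c_*=-\sum_jb_j$, at which its numerator is $0$ and all other numerators are negative.

Let $\Gamma$ be a value-preserving transformation with affine costs and $m$ edges. We may assume that $m\le2^{n-1}$. Let $\alpha_e$ be the coefficient of $c_*$ in $w_e$. The value of $\Gamma$ is always the mean of one of finitely many simple cycles, and an open set is not covered by finitely many proper affine subspaces. Hence each of the fractions above is identically equal to the mean of a simple cycle. In particular, for each of the $p=\Theta(2^n/n)$ primes $q\in(2^{n-1},2^n]$ there is a simple cycle $Z_q$ with
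\[ \sum_{e\in Z_q}\alpha_e=|Z_q|/q\;. \]
For every set of these primes, add the incidence vectors of the corresponding cycles. If two different sets gave the same sum, a nonempty signed sum of the numbers $|Z_q|/q$ would vanish. This is impossible, as the denominators are distinct primes and $0<|Z_q|<q$. Thus $2^p\le(p+1)^m$, and $m=\Omega(2^n/n^2)$.
\end{proof}

\section{Concluding remarks and open problems}\label{S-concl}

Among increasing transformations, the product is a nearly optimal way of averaging MPGs. With negated costs, polynomial size suffices for any number of games. With arbitrary affine costs, coins on cycles may still be exponentially expensive to remove.

The polynomial in Corollary~\ref{C-avg} has a large degree, so it does not improve on the product of two games. Can two games be averaged with a subquadratic number of vertices when costs may be negated? Is there a direct construction, perhaps from the games $G\times(-G)$ of \cite{DZ26}, that does not simulate an algorithm for MPGs?

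It would also be interesting to remove the logarithmic factor from Theorem~\ref{T-main}, and to prove a similar bound for sparse games. The graph used in our proof has $\Theta(n^2)$ edges for fixed $k$.

\end{document}
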